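# Activations versus Windows in Time-Frequency Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdeljawad and Cordero obtained the rate $N^{-1/2}$ on weighted modulation spaces for shallow networks whose units are ridge functions multiplied by translates of a fixed window. We study how far the activation and the window can improve such estimates, in dimension $d\ge2$ and with unrestricted network parameters.

For the Gaussian window we find the best exponent over all activations on $M^{p,q}_{v_{s_1}\otimes v_{s_2}}$, for $0<p,q\le\infty$ and weights above the embedding thresholds. The error is measured in $H^n$, on a bounded domain or on $\mathbf R^d$. The lower bounds hold for every activation of polynomial growth, and a Baire-generic activation attains them up to logarithms. For $M^1_{1\otimes v_s}$, $s>n$, and error in $W^{n,r}$, $2\le r<\infty$, the exponent is $\frac12+\frac{s-n}{d-1}$ on bounded domains. On $\mathbf R^d$ it is the minimum of this number and $1-\frac1r$.

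We then replace the Gaussian by $\exp(-\langle x\rangle^\beta)$ with $\beta>2$. Although this window is never dilated, ReLU networks with a Gaussian ridge window now reach the nonlinear wavelet rate on critical Besov balls, on bounded domains. With the Gaussian spatial window, the worst-case error on these balls does not tend to zero for any such activation.

## 1 Introduction

Much of the approximation theory of shallow networks goes back to Barron's theorem [3]: under a moment condition on the Fourier transform, $N$ neurons give an error of order $N^{-1/2}$ in every dimension. Abdeljawad and Cordero [2] moved this theory to phase space. They consider the dictionary

$$\mathbb D=\Big\{x\mapsto\sigma\big(\tfrac{\eta\cdot x}{\tau}+b\big)\,\varphi\big(\tfrac{\eta\cdot x}{\tau}+b-t\big)\,\phi(x-y):\ (y,\eta,b)\in\mathbf R^d\times\mathbf R^d\times\mathbf R\Big\},\tag{1.1}$$

where $\sigma$ is the activation, $\varphi\in\mathscr S(\mathbf R)$ is the ridge window, $\phi\in\mathscr S(\mathbf R^d)$ is the spatial window, and $t$ and $\tau\ne0$ are fixed. Their local theorem gives the rate $N^{-1/2}$ in $W^{n,r}(\Omega)$ on the weighted Feichtinger algebra $M^1_{1\otimes v_{n+1}}$ and on modulation spaces embedded in it. They state the same rate on $\mathbf R^d$, run experiments with Gaussian windows, and ask for the optimal rate. Their sampling argument has since been adapted to other transforms [1, 13].

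Sharp results are known in neighbouring settings. Parhi and Unser [18] found the optimal rate for Wilson bases on weighted Feichtinger algebras, and Siegel and Xu [21] found the optimal $L^2$ exponent for cosine networks on spectral Barron spaces. For sums of arbitrary ridge functions, Maiorov [16] proved that the order on Sobolev classes of smoothness $s$ over a ball is $N^{-s/(d-1)}$. Maiorov and Pinkus [17] realized this order with one activation; see [9] for recent extensions. Three issues remain.

1. The networks in [2] have arbitrary coefficients and an almost arbitrary activation. Lower bounds for a particular basis or activation do not apply to them.
2. The activation-independent bounds of [9, 16] use orthogonal polynomials on a ball. They do not cover movable windows, the whole space, or the additional sparsity of classes such as $M^1$.
3. In [2] the spatial window affects only the constants. It is not clear whether it can affect the rate.

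### 1.1 Main Contributions

Throughout, $d\ge2$, $n\in\mathbf Z_+$ and $2\le r<\infty$. The set $\Omega\subset\mathbf R^d$ is non-empty, open and bounded, and activations are measurable with at most polynomial growth. We write $E_N$ for the worst-case error of $N$ units on the unit ball of the target space. In the first three results the spatial window is Gaussian. Their lower bounds hold for every activation, even if each unit has its own. Their upper bounds hold for a residual set of activations in $C_b^k(\mathbf R)$, $k\ge n$.

**1. Local Rates.** On $M^1_{1\otimes v_s}$, $s>n$, and on the Barron space of order $s$, the error in $W^{n,r}(\Omega)$ satisfies

$$N^{-\frac12-\frac{s-n}{d-1}}(\log N)^{-\frac12}\lesssim E_N\lesssim N^{-\frac12-\frac{s-n}{d-1}}.$$

At the smoothness $s=n+1$ of [2], the choice of activation can therefore add exactly $1/(d-1)$ to the exponent. Theorem 8 treats all $p,q$ when $r=2$.

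**2. Three Regimes on $\mathbf R^d$.** Let $p,q\le2$, $s_1\ge0$ and $s_2>n$. The best exponent on $M^{p,q}_{v_{s_1}\otimes v_{s_2}}$ in $H^n(\mathbf R^d)$ is

$$\min\Big\{\frac1p-\frac12+\frac{s_1}{d-1},\quad\frac1q-\frac12+\frac{s_2-n}{d-1},\quad\frac1q-\frac12+\frac{s_2-n}{d}+\frac{s_1}{d(d-1)}\Big\}.$$

The last term comes from functions that place each frequency at its own position. Theorem 10 also covers $p>2$ and $q>2$.

**3. Optimality of the Monte Carlo Rate.** On $M^1_{1\otimes v_s}$, $s>n$, the best exponent in $W^{n,r}(\mathbf R^d)$ is $\min\{1-\frac1r,\frac12+\frac{s-n}{d-1}\}$ (Theorem 11). For $r=2$, no activation and no amount of smoothness improves $N^{-1/2}$, even by a logarithm.

**4. The Window Changes the Rate.** Take the ReLU, a Gaussian ridge window, and $\phi=\exp(-\langle x\rangle^\beta)$ with any $\beta>2$. These networks reach the wavelet rate in $W^{n,r}(\Omega)$ on critical Besov balls, where Gaussian-windowed networks have no uniform rate. They also approximate $|x|^3e^{-\pi|x|^2}\in M^1_{1\otimes v_2}(\mathbf R^2)$ in $H^1$ of the unit disc faster than any power of $N$. With the Gaussian window, the error for this function is at least $cN^{-3}$ for every activation (Theorems 13 and 14).

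The main observation is that a Gaussian-windowed unit is attached to a complex line in $\mathbf C^d$. Suitable coefficients of the unit lie in the span of a polynomial curve over that line, whatever the activation.

Several tools are borrowed. Counting sign patterns to obtain lower bounds goes back to Warren [23] and, for ridge functions, to Maiorov [16]. The use of the Weierstrass sigma function comes from Fock-space interpolation [15, 20]. Encoding all profiles in one activation is the idea of [17]. Our perturbation arguments follow [6, 14], and wavelet rates for Gaussians with free dilations were proved in [12, 14].

We do not remove all logarithmic gaps, and we do not determine the rate of a prescribed activation such as the ReLU with the Gaussian window. Our upper bounds use free centres $y$ and give no control on the size of the parameters. Constants depend on $d$.

### 1.2 Organization of Paper

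Section 2 fixes notation and recalls the results we use. Section 3 relates windowed units to complex lines. Section 4 proves the rates for the Gaussian window, first on bounded domains and then on $\mathbf R^d$. Section 5 treats windows with faster decay. Appendix A deals with generic activations.

## 2 Preliminaries

**Notations.** We put $\langle x\rangle=(1+|x|^2)^{1/2}$, $v_s(x)=\langle x\rangle^s$, $H^n=W^{n,2}$ and $\phi_0(x)=e^{-\pi|x|^2}$. Gaussians of other widths reduce to $\phi_0$ by a dilation. The inner product $(\cdot,\cdot)$ is linear in its first argument. Constants in $\lesssim$ do not depend on $N$ or on the element of a unit ball being approximated.

### 2.1 Modulation Spaces and Gabor Expansions

Let $\pi(x,\xi)g(v)=e^{2\pi i\xi\cdot v}g(v-x)$ and $Vf(x,\xi)=(f,\pi(x,\xi)\phi_0)$. For $m(x,\xi)=v_{s_1}(x)v_{s_2}(\xi)$ and $0<p,q\le\infty$, set

$$\|f\|_{M^{p,q}_m}=\big\|\,\|m\,Vf\|_{L^p_x}\big\|_{L^q_\xi}.$$

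We write $M^p_m=M^{p,p}_m$, so that $M^2_{1\otimes v_s}=H^s$. The sequence space $\ell^{p,q}_m$ on $\Lambda=\frac12\mathbf Z^d\times\frac12\mathbf Z^d$ is defined in the same way.

There is a dual window $\tilde\phi\in\mathscr S(\mathbf R^d)$ with the following property [4, 8, 11]. The operators

$$\mathcal Cf=\big((f,\pi(\lambda)\tilde\phi)\big)_{\lambda\in\Lambda},\qquad\mathcal Dc=\sum_{\lambda\in\Lambda}c_\lambda\pi(\lambda)\phi_0$$

satisfy $\mathcal{DC}=\mathrm{Id}$, and $\mathcal C:M^{p,q}_m\to\ell^{p,q}_m$ and $\mathcal D:\ell^{p,q}_m\to M^{p,q}_m$ are bounded for all these indices. Series converge in $\mathscr S'$.

Identify $(x,\xi)$ with $z=x-i\xi\in\mathbf C^d$. The Bargmann transform $\mathcal B$ is unitary from $L^2(\mathbf R^d)$ onto the entire functions in $L^2(\mathbf C^d,e^{-\pi|z|^2}dz)$. For suitable unimodular multiples $\Phi_z$ of $2^{d/4}\pi(x,\xi)\phi_0$, we have [11, Section 3.4]

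$$(f,\Phi_z)=\mathcal Bf(z)\,e^{-\pi|z|^2/2}.\tag{2.1}$$

The rates will be expressed through

$$a_1=\big(\tfrac1p-\tfrac12\big)_+,\quad a_2=\big(\tfrac1q-\tfrac12\big)_+,\quad\theta_1=s_1-d\big(\tfrac12-\tfrac1p\big)_+,\quad\theta_2=s_2-n-d\big(\tfrac12-\tfrac1q\big)_+,$$

$$\gamma_1=a_1+\frac{\theta_1}{d-1},\qquad\gamma_2=a_2+\frac{\theta_2}{d-1},\qquad\gamma_3=a_2+\frac{\theta_2}{d}+\frac{\theta_1}{d(d-1)}.\tag{2.2}$$

### 2.2 Dictionaries

Let $\Sigma_N(\mathbb D)$ be the set of complex linear combinations of at most $N$ elements of $\mathbb D$, and let

$$E_N(\mathbb D;X,Y)=\sup_{\|f\|_X\le1}\ \inf_{u\in\Sigma_N(\mathbb D)}\|f-u\|_Y.$$

The norm is infinite when $f-u\notin Y$. We also use the larger dictionary

$$\mathbb G=\big\{g(w\cdot x)\,\phi_0(x-y)\in L^2(\mathbf R^d):\ g:\mathbf R\to\mathbf C\text{ measurable},\ |w|=1,\ y\in\mathbf R^d\big\}.$$

Its subset $\mathbb G_0$ consists of the units whose profile $g$ is a finite linear combination of exponentials $v\mapsto e^{\zeta v}$, $\zeta\in\mathbf C$. If $\phi=\phi_0$, then $\mathbb D\subset\mathbb G$ for every activation. The following converse is proved in Appendix A. Here $C^k_b(\mathbf R)$ is the Banach space of real functions with bounded continuous derivatives up to order $k$.

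**Proposition 1 (Generic Activations).** *Let $k\ge n$, $\phi=\phi_0$, and let $\varphi\in\mathscr S(\mathbf R)$ be real and non-zero. There is a residual set $\mathcal R\subset C_b^k(\mathbf R)$ such that, for $\sigma\in\mathcal R$, the set $\mathbb G_0$ lies in the $W^{n,r}(\mathbf R^d)$-closure of $\Sigma_{2k+4}(\mathbb D)$.*

For the Gaussian window it therefore suffices to prove lower bounds for $\mathbb G$ and upper bounds for $\mathbb G_0$.

**Remark 2.** Lower bounds require an assumption on $\phi$. Take a ball $B\supset\overline\Omega$ and a sequence $h_j\in C_c^\infty(B)$ that is dense in $W_0^{n,r}(B)$. Put $\phi=\sum_j\varepsilon_jh_j(\cdot-y_j)$, where the balls $B+y_j$ are disjoint and $\varepsilon_j>0$ decreases fast enough that $\phi\in\mathscr S$. If $\sigma\varphi(\cdot-t)\not\equiv0$, each $h_j$ agrees on $\Omega$ with a multiple of one unit with $\eta=0$. The local error then vanishes already for $N=1$.

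### 2.3 Three Classical Estimates

*Stechkin's inequality* [5]. If $0<p\le\tilde p\le\infty$, deleting the $K$ largest entries of $c\in\ell^p$ leaves a sequence of $\ell^{\tilde p}$ norm at most $(1+K)^{1/\tilde p-1/p}\|c\|_p$.

*Maurey's lemma* [19]. If $\|g_j\|\le1$ in a Banach space of type 2, then $\sum c_jg_j$ is within $C\|c\|_1K^{-1/2}$ of a linear combination of $K$ of the $g_j$. The constant depends only on the type constant.

*Warren's theorem* [10, 23]. A family of $S$ real polynomials of degree at most $D$ in $\nu$ variables takes at most $(8eDS)^\nu$ sign patterns in $\{-1,0,1\}^S$.

## 3 Windowed Ridge Functions and Complex Lines

Let $I$ be a finite set and $P:\mathbf C^d\to\mathbf C^I$ a polynomial map. An *$N$-line space of $P$* is the linear span of the values of $P$ on $N$ complex lines $z_j+\mathbf Cw_j$. We first find one sparse vector that is far from all such spaces.

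**Lemma 3.** *Let $\deg P<\Delta$. Every $N$-line space $W$ has dimension at most $N\Delta$. Suppose that $I$ is partitioned into $K$ classes of equal size, with*

$$32N\Delta\le|I|,\qquad K\ge C_dN\log|I|,$$

*where $C_d$ is a sufficiently large constant. Then there is $c\in\{0,\pm1\}^I$, with one non-zero entry in each class, such that $\operatorname{dist}(c,W)^2\ge K/2$ for every $N$-line space $W$.*

*Proof.* Expand each $P(z_j+\zeta w_j)$ in powers of $\zeta$. The $N\Delta$ coefficient vectors span $W$. They form the columns of a matrix $A(\omega)$ whose entries are polynomials of degree less than $\Delta$ in the parameters $\omega\in\mathbf R^{4dN}$ of the lines.

*Step 1: A finite net.* Put $\mu=|I|$ and, for $\varepsilon>0$,

$$Y(\omega,\varepsilon)=AA^*(AA^*+\varepsilon)^{-1}.$$

Then $0\le Y\le\mathrm{Id}$ and $\operatorname{tr}Y\le\mu/32$. As $\varepsilon\to0$, $Y$ tends to the orthogonal projection $\Pi_W$.

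The real and imaginary parts of the entries of $Y$ lie in $[-1,1]$. They have the form $F/G$, where $G=\det(AA^*+\varepsilon)>0$ and $F,G$ are real polynomials in $(\omega,\varepsilon)$ of degree at most $2\mu^2$. Consider all the polynomials $F-jG/(16\mu)$ with integers $|j|\le16\mu$. There are at most $66\mu^3$ of them, so they take at most $\mu^{CN}$ sign patterns, where $C=C(d)$.

Two matrices $Y$ with the same pattern differ by at most $\sqrt2/16<1/8$ in Frobenius norm. Choose one matrix for each pattern that occurs with $\varepsilon>0$. Letting $\varepsilon\to0$, we see that every $\Pi_W$ is within $1/8$ of a chosen matrix in operator norm.

*Step 2: A random vector.* Independently, pick a uniform index $\lambda_j$ in the $j$-th class and a uniform sign $\epsilon_j$. Let $c=\sum_j\epsilon_je_{\lambda_j}$, and fix a chosen matrix $Y$. Given the indices, $(Yc,c)=\epsilon^TS\epsilon$, where $S=(\operatorname{Re}Y_{\lambda_i\lambda_j})_{i,j}$ satisfies $0\le S\le\mathrm{Id}$. For a standard Gaussian vector $Z$,

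$$\mathbb E_\epsilon e^{\epsilon^TS\epsilon/4}=\mathbb E_Z\mathbb E_\epsilon e^{Z^TS^{1/2}\epsilon/\sqrt2}\le\mathbb E_Ze^{Z^TSZ/4}=\det(\mathrm{Id}-S/2)^{-1/2}\le e^{\operatorname{tr}S/2}.$$

Since $e^{v/2}\le1+v$ on $[0,1]$, averaging over the indices gives

$$\mathbb Ee^{(Yc,c)/4}\le\prod_j\big(1+\mathbb EY_{\lambda_j\lambda_j}\big)\le e^{K\operatorname{tr}Y/\mu}\le e^{K/32}.$$

Thus $(Yc,c)\ge K/4$ has probability at most $e^{-K/32}$. If $C_d>32C$, some $c$ satisfies $(Yc,c)<K/4$ for all chosen $Y$. For this vector, $\|\Pi_Wc\|^2\le K/4+K/8$ for every $W$, while $\|c\|^2=K$. ∎

The next two lemmas place the coefficients of a network in an $N$-line space. On a cube we use Fourier coefficients.

**Lemma 4.** *Let $Q=[0,\rho]^d$, $J\in\mathbf N$, $I=\{J+1,\dots,2J\}^d$, and*

$$T_QF=\Big(\rho^{-d}\int_QF(x)e^{-2\pi il\cdot x/\rho}\,dx\Big)_{l\in I}.$$

*There is a polynomial map $P$ of degree less than $dJ$ with the following property. For each $u\in\Sigma_N(\mathbb G)$, with $U=u/\phi_0$, there is an $N$-line space $W$ of $P$ such that*

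$$T_Q\big[(\partial_1^nU)(\cdot-a)\big]\in W$$

*for every $a\in\mathbf R^d$ for which $u$ is of class $H^n$ near $Q-a$.*

*Proof.* We have

$$U(x)=\sum_{j=1}^Ng_j(w_j\cdot x)\,e^{2\pi y_j\cdot x},\qquad g_j\in L^2_{\rm loc}(\mathbf R).\tag{3.1}$$

Translation and mollification preserve this form and the pairs $(w_j,y_j)$. After mollification the profiles are smooth, and differentiation preserves the form as well. Define

$$P_l(z)=\prod_{\iota=1}^d\ \prod_{\substack{J<v\le2J\\v\ne l_\iota}}(z_\iota-v),$$

and let $W$ correspond to the lines $-i\rho y_j+\mathbf Cw_j$.

Since $W$ is closed, it suffices to show that $T_Q$ maps each term of (3.1) with a smooth profile into $W$. By uniform approximation on compact intervals, we may take $g_j(v)=e^{2\pi i\zeta v/\rho}$ with $\zeta\in\mathbf R$. The term is then $e^{2\pi iz\cdot x/\rho}$, where $z=\zeta w_j-i\rho y_j$. Its $l$-th coefficient is

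$$\prod_{\iota=1}^d\frac{e^{2\pi iz_\iota}-1}{2\pi i(z_\iota-l_\iota)}=\Psi(z)P_l(z),$$

with $\Psi$ entire and independent of $l$. ∎

On $\mathbf R^d$, the Weierstrass sigma function takes the place of $e^{2\pi iz}-1$.

**Lemma 5.** *Fix an integer $\nu>n+2d$. For $L,R\in\mathbf N$, let*

$$Z=\nu\big(\{1,\dots,L\}+i\{R+1,\dots,2R\}\big),\qquad I=Z^d.$$

*There are a bounded linear map $T:L^2(\mathbf R^d)\to\mathbf C^I$ and a polynomial map $P$ of degree less than $d\nu LR$ such that, with constants independent of $L$ and $R$:*

1. *$R^n\|Tf\|_2\lesssim\|f\|_{H^n}$;*
2. *$T\Phi_\lambda=\omega_\lambda e_\lambda$ for $\lambda\in I$, where $|\omega_\lambda|$ is a positive constant;*
3. *for $u\in\Sigma_N(\mathbb G)$, the vector $\overline{Tu}$ lies in an $N$-line space of $P$.*

*Proof.* The sigma function $\mathfrak s$ of $\mathbf Z+i\mathbf Z$ is entire, with simple zeros exactly at the lattice points. It satisfies

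$$\mathfrak s(\zeta+1)=-e^{\pi(\zeta+1/2)}\mathfrak s(\zeta),\qquad\mathfrak s(\zeta+i)=-e^{-i\pi(\zeta+i/2)}\mathfrak s(\zeta).$$

Hence $|\mathfrak s(\zeta)|e^{-\pi|\zeta|^2/2}$ is periodic. Put $\varpi(\zeta)=\zeta(\zeta-1)\cdots(\zeta-\nu+1)$ and

$$H_\lambda(z)=\prod_{\iota=1}^d\frac{\mathfrak s(z_\iota)}{\varpi(z_\iota-\lambda_\iota)},\qquad\lambda\in I.$$

This function is entire and vanishes on $I\setminus\{\lambda\}$. By periodicity, $|H_\lambda(z)|e^{-\pi|z|^2/2}$ depends only on $z-\lambda$, is positive at $z=\lambda$, and is $O(\langle z-\lambda\rangle^{-\nu})$.

Let $h_\lambda=\mathcal B^{-1}H_\lambda$ and $Tf=((f,h_\lambda))_{\lambda\in I}$. Then (2.1) gives assertion 2. Together with the unitarity of $\mathcal B$, it also gives

$$\langle\operatorname{Im}\lambda\rangle^n|(f,h_\lambda)|\lesssim\int_{\mathbf C^d}\langle\operatorname{Im}z\rangle^n|(f,\Phi_z)|\,\langle z-\lambda\rangle^{n-\nu}\,dz.$$

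Since $\nu-n>2d$, Schur's test proves assertion 1.

A unit of $\mathbb G$ is the product of an $L^2$ function of $w\cdot x$ and a Gaussian on $w^\perp$, centred at the projection of $y$. Time-frequency shifts of the Gaussian are complete in $L^2(\mathbf R)$. Hence the unit lies in the closed span of $\{\Phi_z:z\in y+\mathbf Cw\}$.

The polynomials $\varpi(\cdot-v)$, $v\in Z$, have pairwise disjoint sets of simple zeros in $\mathbf Z+i\mathbf Z$. Therefore

$$H_\lambda(z)=\Psi(z)P_\lambda(z),\qquad P_\lambda(z)=\prod_{\iota=1}^d\prod_{v\in Z\setminus\{\lambda_\iota\}}\varpi(z_\iota-v),$$

with $\Psi$ entire and independent of $\lambda$. Thus $\overline{T\Phi_z}$ is a scalar multiple of $P(z)$, which proves assertion 3. ∎

For the upper bounds we move the points of the Gabor lattice onto a small number of lines.

**Lemma 6.** *Fix $p,q,m$. There are atoms $g_\lambda=\pi(\lambda)\pi(\varepsilon_\lambda)\phi_0$, $\lambda=(x,\xi)\in\Lambda$, with $|\varepsilon_\lambda|\le1$, and a labelling of $\Lambda$ with the following properties.*

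1. *Every $f\in M^{p,q}_m$ has an expansion $f=\sum c_\lambda g_\lambda$ with $\|c\|_{\ell^{p,q}_m}\lesssim\|f\|_{M^{p,q}_m}$. Moreover, for all coefficients,*
$$\Big\|\sum c_\lambda g_\lambda\Big\|_{H^n}\lesssim\big\|(\langle\xi\rangle^nc_\lambda)\big\|_2.\tag{3.2}$$
2. *Every finite linear combination of atoms with the same label belongs to $\mathbb G_0$.*
3. *For $L,R\ge1$, the set $\{|x|\le L,|\xi|\le R\}$ carries $O((LR)^{d-1})$ labels. For any fixed $\xi$, the set $\{|x|\le L\}$ carries $O(L^{d-1})$ labels. For any fixed $x$, the set $\{|\xi|\le R\}$ carries $O(R^{d-1})$ labels.*

*Proof.* Let $0<\delta<1/2$. For each $j\ge0$, take a $\delta2^{-j}$-net of the unit sphere with $O_\delta(2^{j(d-1)})$ points. Given $\xi$, let $j\ge0$ be minimal with $|\xi|\le2^j$, and choose $w$ in the $j$-th net so that $\xi'=|\xi|w$ is within $\delta$ of $\xi$.

In each $w^\perp$ fix a cubic lattice of mesh $\delta/d$. Let $y=y(x,w)$ be a lattice point nearest to the projection of $x$, and put $x'=y+(x\cdot w)w$. Give $\lambda$ the label $(w,y)$ and set $\varepsilon_\lambda=(x'-x,\xi'-\xi)$. Assertion 3 follows by counting. Assertion 2 holds because $g_\lambda(v)$ is a multiple of $e^{2\pi(x\cdot w+i|\xi|)\,w\cdot v}\phi_0(v-y)$.

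Each Schwartz seminorm of $\pi(\varepsilon_\lambda)\phi_0-\phi_0$ is $O(\delta)$. Hence the matrix

$$\mathcal E_{\lambda'\lambda}=\big(g_\lambda-\pi(\lambda)\phi_0,\ \pi(\lambda')\tilde\phi\big)$$

is bounded by $C_A\delta\langle\lambda-\lambda'\rangle^{-A}$ for every $A$. It acts with norm $O(\delta)$ on $\ell^{p,q}_m$ and on $\ell^2_{1\otimes v_n}$. Also,

$$\sum c_\lambda g_\lambda=\mathcal D(\mathrm{Id}+\mathcal E)c,$$

which proves (3.2). The power $\min(1,p,q)$ of the quasi-norm is subadditive, so a Neumann series inverts $\mathrm{Id}+\mathcal E$ for small $\delta$. Take $c=(\mathrm{Id}+\mathcal E)^{-1}\mathcal Cf$. ∎

We first approximate the part of such an expansion that belongs to one position. For a fixed $A\ge0$, put

$$F_x=\sum_\xi c_{x,\xi}g_{x,\xi},\qquad\mu_x=\big\|(\langle\xi\rangle^{s_2}c_{x,\xi})_\xi\big\|_q,\qquad\|F\|_{(x)}=\sum_{|\alpha|\le n}\|\langle\cdot-x\rangle^A\partial^\alpha F\|_{L^r}.$$

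**Lemma 7.** *Let $\theta_2>0$, and assume $r=2$ or $q\le1$. For every integer $K\ge0$ there is $u_x\in\Sigma_K(\mathbb G_0)$ such that, uniformly in $x$,*

$$\|F_x-u_x\|_{(x)}\lesssim(1+K)^{-\gamma_2}\mu_x.$$

*Proof.* Put $\tilde c_\xi=\langle\xi\rangle^nc_{x,\xi}$. For $|\alpha|\le n$,

$$\langle\cdot-x\rangle^A\partial^\alpha g_{x,\xi}=\langle\xi\rangle^n\pi(x,\xi)\vartheta,$$

where $\vartheta$ ranges over a bounded subset of $\mathscr S$. Thus any subseries of $F_x$ has norm bounded by a constant times the $\ell^1$ norm of its coefficients $\tilde c$. If $r=2$, Schur's test for the Gram matrix allows the $\ell^2$ norm instead. By Hölder's inequality,

$$\|\tilde c\,\mathbf 1_{|\xi|\ge R}\|_{\min(q,2)}\lesssim\langle R\rangle^{-\theta_2}\mu_x.$$

With $R=0$ and $u_x=0$, this settles bounded $K$.

For large $K$, choose $R\asymp K^{1/(d-1)}$ so that $K/3$ units represent the terms with $|\xi|<R$ exactly. Use $\lfloor K/3\rfloor$ further units for the largest remaining $\tilde c_\xi$. If $r=2$, Stechkin's inequality bounds the error by $CR^{-\theta_2}K^{-a_2}\mu_x$.

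If $q\le1$, the remaining coefficients have $\ell^1$ norm at most $CR^{-\theta_2}K^{1-1/q}\mu_x$. The norm $\|\cdot\|_{(x)}$ has type 2 uniformly in $x$. Maurey's lemma with the last $\lfloor K/3\rfloor$ units supplies the missing factor $K^{-1/2}$. ∎

## 4 Optimal Convergence Rates for the Gaussian Window

In this section $\phi=\phi_0$, the ridge window $\varphi$ is real and non-zero, and $\mathcal R$ is the set from Proposition 1. We take $N\ge2$ and $m=v_{s_1}\otimes v_{s_2}$. All lower bounds are proved for $\mathbb G$, so their constants do not depend on $\sigma$ or $\varphi$. Since $E_N$ is non-increasing, it suffices to prove them for large $N$.

**Theorem 8 (Local Approximation).** *Let $0<p,q\le\infty$, $s_1\ge0$ and $\theta_2>0$. For the Gaussian window and every activation,*

$$E_N\big(\mathbb D;M^{p,q}_m,W^{n,r}(\Omega)\big)\gtrsim N^{-\gamma_2}(\log N)^{-a_2}.$$

*If $\sigma\in\mathcal R$, and either $r=2$ or $q\le1$, the same quantity is $O(N^{-\gamma_2})$.*

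*Proof.* *Lower bound.* After a translation we may assume that $Q=[0,\rho]^d\subset\Omega$. Let $J$ be the least power of two with $J^{d-1}\ge32dN$. If $q<2$, let $K$ be the least power of two with $K\ge C_dN\log J^d$. If $q\ge2$, let $K=J^d$. For large $N$, the number $K$ divides $J^d$, and Lemma 3 applies to the map of Lemma 4. With the resulting vector $c$, put

$$f(x)=\phi_0(x)\sum_{l\in I}c_l\,(2\pi il_1/\rho)^{-n}e^{2\pi il\cdot x/\rho}.$$

We have

$$|Vf(x,\xi)|\lesssim J^{-n}\sum_l|c_l|\,e^{-\pi(|x|^2+|\xi-l/\rho|^2)/2},$$

and hence $\|f\|_{M^{p,q}_m}\lesssim J^{s_2-n}K^{1/q}$. For $u\in\Sigma_N(\mathbb G)\cap W^{n,r}(\Omega)$, Bessel's inequality and Lemma 4 give

$$\|f-u\|_{W^{n,r}(\Omega)}\gtrsim\big\|\partial_1^n\big((f-u)/\phi_0\big)\big\|_{L^2(Q)}\gtrsim\operatorname{dist}(c,W)\gtrsim K^{1/2}.$$

Therefore $E_N\gtrsim J^{n-s_2}K^{1/2-1/q}\asymp N^{-\gamma_2}(\log N)^{-a_2}$.

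*Upper bound.* Expand $f$ in the unit ball by Lemma 6. Then $f=\sum_xF_x$ and $\mu_x\lesssim1$. Apply Lemma 7 with $K_x=\lfloor c_0N\langle x\rangle^{-d-1}\rfloor$, where $c_0>0$ is so small that $\sum K_x\le N$. The error on $\Omega$ is at most

$$C\sum_x\langle x\rangle^{-A}(1+K_x)^{-\gamma_2}\lesssim N^{-\gamma_2}\sum_x\langle x\rangle^{(d+1)\gamma_2-A}.$$

The last series converges when $A$ is large. ∎

**Corollary 9 (Barron and Shubin–Sobolev Spaces).** *Let $s>n$. For the Gaussian window and every activation, the Barron space $B_s=\mathscr FL^1_{v_s}$ and the Shubin–Sobolev space $Q^s=L^2_{v_s}\cap H^s$ satisfy*

$$E_N(\mathbb D;B_s,W^{n,r}(\Omega))\gtrsim N^{-\frac12-\frac{s-n}{d-1}}(\log N)^{-\frac12},\qquad E_N(\mathbb D;Q^s,H^n(\Omega))\gtrsim N^{-\frac{s-n}{d-1}}.$$

*For $\sigma\in\mathcal R$, the reverse inequalities hold with the logarithm omitted.*

*Proof.* Apply Theorem 8 to both ends of the embeddings

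$$M^1_{1\otimes v_s}\hookrightarrow B_s\hookrightarrow M^{\infty,1}_{1\otimes v_s},\qquad M^2_{v_s\otimes v_s}\hookrightarrow Q^s\hookrightarrow M^2_{1\otimes v_s}.\qquad∎$$

On the whole space, the spatial indices also enter the rate.

**Theorem 10 (Global Approximation).** *Let $0<p,q\le\infty$ and $\theta_2>0$. Assume that $\theta_1>0$, or that $s_1=0$ and $p\le2$. Put $\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}$. For the Gaussian window and every activation,*

$$E_N\big(\mathbb D;M^{p,q}_m,H^n(\mathbf R^d)\big)\gtrsim(N\log N)^{-\gamma}.$$

*If $\sigma\in\mathcal R$, the same quantity is $O\big(N^{-\gamma}(\log N)^{2\gamma+1}\big)$.*

*Proof.* *Lower bound.* Let $J$ be the least power of two with $J^{d-1}\ge32d\nu N$. Let $K_0$ be the least power of two with $K_0\ge C_dN\log J^d$. Take $LR=J$ in Lemma 5, and partition $I$ into $K\ge K_0$ equal classes. With $c$ from Lemma 3, set

$$f=\sum_{\lambda\in I}c_\lambda\omega_\lambda^{-1}\Phi_\lambda.$$

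Then $Tf=c$. Since $c$ is real, Lemmas 3 and 5 give $\|f-u\|_{H^n}\gtrsim R^nK^{1/2}$ for all $u\in\Sigma_N(\mathbb G)$. Since $I\subset\Lambda$, the boundedness of $\mathcal D$ yields

$$E_N\gtrsim L^{-s_1}R^{n-s_2}K^{1/2}\,\|c\|_{\ell^{p,q}}^{-1}.\tag{4.1}$$

We make three choices, all admissible for large $N$.

- Take $L=J$ and $R=1$. There is one frequency, so $\|c\|_{\ell^{p,q}}=K^{1/p}$. Choose $K=K_0$ if $p<2$, and $K=J^d$ otherwise. Then (4.1) gives $E_N\gtrsim(N\log N)^{-\gamma_1}$.
- Take $L=1$ and $R=J$. There is one position, so $\|c\|_{\ell^{p,q}}=K^{1/q}$. Choose $K=K_0$ if $q<2$, and $K=J^d$ otherwise. Then $E_N\gtrsim(N\log N)^{-\gamma_2}$.
- Suppose $a_1>a_2$, so that $\theta_1=s_1$. Let $R$ be the least power of two with $R^d\ge K_0$, and let $L=J/R$. Partition $I$ according to frequency. Then $K=R^d$ and $\|c\|_{\ell^{p,q}}=R^{d/q}$, so
$$E_N\gtrsim L^{-\theta_1}R^{-\theta_2-da_2}\gtrsim(N\log N)^{-\gamma_3}.$$

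If $a_1\le a_2$, then $\gamma_3\ge\frac1d\gamma_1+\frac{d-1}d\gamma_2$, and the third choice is not needed.

*Upper bound.* Expand $f$ in the unit ball by Lemma 6, and put $\tilde c_\lambda=\langle\xi\rangle^nc_\lambda$. We retain finitely many terms. By (3.2), it suffices to bound the $\ell^2$ norm of the discarded $\tilde c_\lambda$.

Let $j_*=\lceil\log_2N\rceil$. Partition $\frac12\mathbf Z^d$ into the shells $S_j=\{2^j\le\langle\cdot\rangle<2^{j+1}\}$, $0\le j<j_*$, and the exterior $S_{j_*}$. Consider a block $S_j\times S_l$, and put $L=2^j$, $R=2^l$, $\bar p=\min(p,2)$ and $\bar q=\min(q,2)$. By Hölder's inequality, the $\ell^{\bar p,\bar q}$ norm of $\tilde c$ on the block is $O(B)$, where

$$B=L^{-\theta_1}R^{-\theta_2}.$$

We claim that, for $2\le K\le N$, the block can be approximated by $O(K)$ units with error $O(K^{-\gamma})$. If $(LR)^{d-1}<K$, the block is finite and Lemma 6 represents it exactly. Assume therefore that $(LR)^{d-1}\ge K$.

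*Case 1: $a_1\le a_2$.* Here $\ell^{\bar p,\bar q}\subset\ell^{\bar p}$. If $L^{d-1}\ge K$, keeping the $K$ largest terms gives the error $O(BK^{-a_1})=O(K^{-\gamma_1})$.

Otherwise $j<j_*$ and $L^{d-1}=K^\vartheta$ with $0\le\vartheta<1$. For each $\xi$, collect the positions into $O(L^{d-1})$ groups according to their labels. Each group is one unit. By Hölder's inequality, the $\ell^2$ norms of all the groups form a sequence of $\ell^{\bar q}$ norm $O(BK^{\vartheta(a_2-a_1)})$. Keep the $K$ largest groups. Since $R^{d-1}\ge K^{1-\vartheta}$, the error is at most

$$CBK^{\vartheta(a_2-a_1)-a_2}\le CK^{-\vartheta\gamma_1-(1-\vartheta)\gamma_2}.$$

*Case 2: $a_1>a_2$.* Write $R=K^\varrho$ with $\varrho\ge0$. The block has $\ell^{\bar q}$ norm $O(B)$. If $\varrho<1/d$, then $l<j_*$, and the block has $\ell^{\bar p}$ norm $O(BR^{d(a_1-a_2)})$. Keeping the $K$ largest terms therefore gives the error $O(K^{-e(\varrho)})$, where

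$$e(\varrho)=\theta_1\Big(\frac1{d-1}-\varrho\Big)_++\theta_2\varrho+a_2+(a_1-a_2)(1-d\varrho)_+.$$

This function is affine between consecutive points of $\{0,\frac1d,\frac1{d-1}\}$ and increases afterwards. Its values at these points are $\gamma_1,\gamma_3,\gamma_2$. The claim follows.

There are $(j_*+1)^2$ blocks. Take $K\asymp N/(\log N)^2$ and add the squared errors. Bounded $N$ is covered by the embedding $M^{p,q}_m\hookrightarrow H^n$. ∎

The third regime occurs within the hypotheses of [2]. For $d=2$, $p=1$, $q=2$, $s_1=5/2$ and $s_2=n+3$, we have $\gamma_1=\gamma_2=3$ and $\gamma_3=11/4$.

For Feichtinger's algebra we can treat every $r\in[2,\infty)$.

**Theorem 11 (Global Approximation for Feichtinger's Algebra).** *Let $s>n$ and $\gamma_2=\frac12+\frac{s-n}{d-1}$. For the Gaussian window and every activation,*

$$E_N\big(\mathbb D;M^1_{1\otimes v_s},W^{n,r}(\mathbf R^d)\big)\gtrsim N^{-1+1/r}+N^{-\gamma_2}(\log N)^{-1/2}.$$

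*If $\sigma\in\mathcal R$, the same quantity is $O(N^{-1+1/r}+N^{-\gamma_2})$.*

*Proof.* The second term of the lower bound comes from Theorem 8. For the first, let $\rho\ge1$ be large. Take $3N$ points $x_l$, no three of them collinear. Dilate the configuration until the balls $B(x_l,1)$ are disjoint and no real line passes within distance $\rho$ of three points. The function

$$f=\frac1{3N}\sum_l\phi_0(\cdot-x_l)$$

has norm $O(1)$ in $M^1_{1\otimes v_s}$.

Let $u\in\Sigma_N(\mathbb G)$ have parameters $(w_j,y_j)$. At least $N$ of the points are at distance at least $\rho$ from all the lines $y_j+\mathbf Rw_j$. Fix such a point $x_l$, and choose unit vectors $v_j\perp w_j$ with $\rho_j=v_j\cdot(x_l-y_j)\ge\rho$. The operators

$$A_j=\partial_{v_j}+2\pi v_j\cdot(x-y_j)$$

commute, and $A_j$ annihilates the $j$-th unit in the sense of distributions. For a fixed non-zero $0\le\chi\in C_c^\infty(B(0,1))$, put

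$$h=\prod_{j=1}^N\Big(1+\frac{-\partial_{v_j}+2\pi v_j\cdot(x-x_l)}{2\pi\rho_j}\Big)\chi(\cdot-x_l).$$

The factors are multiples of the transposes of the $A_j$, so $\int uh=0$. Moreover, $h$ is supported in $B(x_l,1)$ and $\|h-\chi(\cdot-x_l)\|_\infty\le C_N/\rho$. For $\rho$ large in terms of $N$, we obtain $\int fh\gtrsim1/N$ and $\|h\|_\infty\lesssim1$. Hence $\|f-u\|_{L^r(B(x_l,1))}\gtrsim1/N$. Summing over $N$ balls gives $N^{-1+1/r}$.

For the upper bound, expand $f$ by Lemma 6 and normalize so that $\sum_x\mu_x\le1$. Apply Lemma 7 with $A=d+1$ and $K_x=\lfloor N\mu_x\rfloor$. Put $\gamma=\min\{1-1/r,\gamma_2\}$. Since $\sum_x\langle\cdot-x\rangle^{-A}$ is bounded, Hölder's inequality gives

$$\Big\|\sum_x(F_x-u_x)\Big\|_{W^{n,r}}^r\lesssim\sum_x\|F_x-u_x\|_{(x)}^r\lesssim N^{-r\gamma}\sum_x\mu_x^{r(1-\gamma)}\le N^{-r\gamma},$$

because $r(1-\gamma)\ge1$. ∎

The global theorem of [2] restricts the centres to a bounded set. That dictionary is smaller than $\mathbb D$, so the lower bounds of Theorems 10 and 11 apply to it as well.

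## 5 Windows with Super-Gaussian Decay

Multiplying a Gaussian by a real exponential moves it without changing its width. For a window that decays faster, the same operation produces arbitrarily narrow bumps.

**Condition (S).** The spatial window is $\phi=\exp(-\langle x\rangle^\beta)$ with $\beta>2$, and the ridge window is $\varphi(v)=e^{-\pi v^2}$. The activation is the ReLU, or a function in $W^{n,\infty}(\mathbf R)$ with a non-zero limit at $+\infty$.

**Lemma 12.** *Assume Condition (S). There are functions $G_h$, $0<h\le1$, which converge in $\mathscr S$ as $h\to0$ to*

$$G(z)=\exp\Big(-\tfrac\beta2\big(|z|^2+(\beta-2)z_1^2\big)\Big),$$

*such that every $G_h((\cdot-x_0)/h)$, $x_0\in\mathbf R^d$, lies in the $W^{n,r}(\Omega)$-closure of $\Sigma_1(\mathbb D)$.*

*Proof.* Given $\zeta\in\mathbf R^d$, take $\eta/\tau=-\zeta/(2\pi(b-t))$ and let $b\to+\infty$. The ridge factor in (1.1), divided by $\sigma(b)\varphi(b-t)$, tends to $e^{\zeta\cdot x}$ in $W^{n,\infty}(\Omega)$. So the closure contains all multiples of $e^{\zeta\cdot x}\phi(x-y)$.

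Let $\Theta(x)=\langle x\rangle^\beta$, and define $\rho\ge1$ by $h^2\rho^{\beta-2}=1$. Put

$$G_h=e^{-q_h},\qquad q_h(z)=\Theta(\rho e_1+hz)-\Theta(\rho e_1)-h\nabla\Theta(\rho e_1)\cdot z.$$

Then $G_h((\cdot-x_0)/h)$ has the required form, with $y=x_0-\rho e_1$ and $\zeta=\nabla\Theta(\rho e_1)$.

The Hessian of $\Theta$ is

$$\beta\langle x\rangle^{\beta-2}\mathrm{Id}+\beta(\beta-2)\langle x\rangle^{\beta-4}xx^T.$$

Hence $\nabla^2q_h\to\beta\,\mathrm{Id}+\beta(\beta-2)e_1e_1^T$ locally uniformly. Also $q_h(0)=0$, $\nabla q_h(0)=0$, and

$$|\partial^\alpha q_h(z)|\lesssim h^{|\alpha|-2}\langle z\rangle^{\beta-2},\qquad|\alpha|\ge2.$$

By Taylor's formula,

$$q_h(z)\ge\beta h^2|z|^2\int_0^1(1-v)\,\big|\rho-vh|z|\big|^{\beta-2}\,dv\gtrsim|z|^2.$$

Indeed, $|\rho-vh|z||\ge\rho/3$ outside an interval $(v_0,2v_0)$, and such an interval covers at most half of $[0,1/2]$. These estimates give convergence in $\mathscr S$. ∎

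We need two facts about the Besov space $B^s_{p,p}(\mathbf R^d)$, for $0<p<\infty$ and $s>d(1/p-1)_+$. Write

$$[\vartheta]_A=\max_{|\alpha|\le A}\sup_x\langle x\rangle^A|\partial^\alpha\vartheta(x)|.$$

First, for a sufficiently large integer $A>d$ and any functions with $[\vartheta_{j,l}]_A\le1$, the molecular estimate [7, Sections 3 and 12] gives

$$\Big\|\sum_{j\ge0,\ l\in\mathbf Z^d}c_{j,l}\vartheta_{j,l}(2^j\cdot-l)\Big\|_{B^s_{p,p}}\lesssim\big\|(2^{j(s-d/p)}c_{j,l})\big\|_p.\tag{5.1}$$

No vanishing moments are required in this range of $s$. Second, let $\psi^e(2^j\cdot-l)$ be a sufficiently smooth inhomogeneous Daubechies basis, with generators $\psi^e\in C_c^A$. Then the right side of (5.1), applied to the wavelet coefficients, is an equivalent quasi-norm [22, Theorem 1.64].

**Theorem 13 (Wavelet Rates without Dilating the Window).** *Assume Condition (S). Let $0<p<r$ and $s=n+d(1/p-1/r)$. Then*

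$$E_N\big(\mathbb D;B^s_{p,p},W^{n,r}(\Omega)\big)\lesssim N^{-(s-n)/d}.$$

*Proof.* Since $\widehat G$ has no zeros, a tempered distribution that annihilates all translates of $G$ is zero. The translates therefore span a dense subspace of $\mathscr S$.

Given $\delta>0$, approximate each of the $2^d$ generators $\psi^e$ within $\delta$ in $[\cdot]_A$ by a combination of at most $K_\delta$ translates of $G$. Replace $G$ by $G_{h_02^{-j}}$ in this combination, and call the result $\psi^e_j$. By Lemma 12, a sufficiently small $h_0$ gives $[\psi^e_j-\psi^e]_A\le2\delta$ for all $j\ge0$.

By (5.1), the operator that sends $\psi^e(2^j\cdot-l)$ to $\psi^e_j(2^j\cdot-l)$ differs from the identity by $O(\delta)$ on $B^s_{p,p}$. Fix $\delta$ so that it is invertible. Since $s-d/p=n-d/r$, every $f$ in the unit ball has an expansion

$$f(h_0x)=\sum_{e,j,l}b_{e,j,l}\,2^{j(d/r-n)}\psi^e_j(2^jx-l),\qquad\|b\|_p\lesssim1.\tag{5.2}$$

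After undoing the dilation by $h_0$, each term lies in the $W^{n,r}(\Omega)$-closure of $\Sigma_{K_\delta}(\mathbb D)$. Its derivatives up to order $n$ in (5.2) are bounded by $C|b_{e,j,l}|\,2^{jd/r}\langle2^jx-l\rangle^{-A}$.

Let $Q_{j,l}=2^{-j}(l+[0,1)^d)$. For any finite set $S$ of indices,

$$\Big\|\sum_S2^{jd/r}\langle2^j\cdot-l\rangle^{-A}\Big\|_{L^r}\lesssim\Big\|\sum_S2^{jd/r}\mathbf 1_{Q_{j,l}}\Big\|_{L^r}\lesssim|S|^{1/r}.$$

The first inequality follows by duality, because $\int\langle2^j\cdot-l\rangle^{-A}|g|\lesssim\int_{Q_{j,l}}\mathcal Mg$ and the Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^{r/(r-1)}$. The second holds because, at each point, the sum is at most a constant times its largest term.

Order the terms of (5.2) by decreasing $|b|$, and keep the first $K$. The terms with ranks in $(2^vK,2^{v+1}K]$ contribute $O((2^vK)^{1/r-1/p})$ in $W^{n,r}$. Sum over $v\ge0$ and take $K=\lfloor N/K_\delta\rfloor$. For $N<K_\delta$, use the zero network. ∎

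**Theorem 14 (Separation of Windows).**

1. *Let $0<p<r$ and $s=n+d(1/p-1/r)$. There is $c>0$ such that, for the Gaussian window, every activation and every $N$,*
$$E_N\big(\mathbb D;B^s_{p,p},W^{n,r}(\Omega)\big)\ge c.$$
2. *Let $0\in\Omega$, let $\kappa>n+1$ be an odd integer, and let $f(x)=|x|^\kappa e^{-\pi|x|^2}$. Then $f\in M^1_{1\otimes v_{n+1}}$. For the Gaussian window and every activation,*
$$\inf_{u\in\Sigma_N(\mathbb D)}\|f-u\|_{W^{n,r}(\Omega)}\gtrsim N^{-\frac{\kappa-n+d/2}{d-1}}.$$
*Under Condition (S), this infimum decays faster than every power of $N$.*

*Proof.* *Assertion 1.* After a translation, $\Omega$ contains a ball $B(0,\rho)$. Fix a non-zero $\chi\in C_c^\infty(\mathbf R^d)$. By (5.1), the functions

$$f_h=h^{n-d/r}\phi_0\,\chi(\cdot/h),\qquad h=2^{-j},$$

are bounded in $B^s_{p,p}$. Fix $N$, and suppose that $\|f_h-u_h\|_{W^{n,r}(\Omega)}\le\varepsilon$ for all these $h$, with $u_h\in\Sigma_N(\mathbb G)$. Then $U_h(z)=h^{d/r}\big(\partial_1^n(u_h/\phi_0)\big)(hz)$ satisfies

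$$\|\partial_1^n\chi-U_h\|_{L^r(B(0,\rho/h))}\le C\varepsilon,$$

with $C$ independent of $N$ and $h$.

By (3.1), $U_h$ is annihilated by an operator $\prod_{j\le N}(\alpha_j\partial_{v_j}+\alpha_j')$, where $v_j\perp w_j$ are unit vectors and $(\alpha_j,\alpha_j')$ lies on the real unit circle. Along a subsequence these parameters converge, and $U_h\mathbf 1_{B(0,\rho/h)}$ converges weakly to some $U\in L^r(\mathbf R^d)$. The limiting operator annihilates $U$, and $\|\partial_1^n\chi-U\|_{L^r}\le C\varepsilon$.

Each factor of this operator is injective on smooth $L^r$ functions, since a non-zero exponential on a line is not in $L^r$. A mollification of $U$ has all its derivatives in $L^r$, so it must vanish. Thus $U=0$ and $\varepsilon\ge\|\partial_1^n\chi\|_{L^r}/C>0$.

*Assertion 2.* A dyadic partition of unity gives

$$f=f_\infty+\sum_{j\ge0}2^{-j\kappa}\vartheta_j(2^j\cdot),$$

where $f_\infty\in\mathscr S$, and the $\vartheta_j$ have a common compact support and uniformly bounded derivatives of each order. For functions supported in a fixed ball, the norms of $M^1_{1\otimes v_{n+1}}$ and $\mathscr FL^1_{v_{n+1}}$ are equivalent [4]. The $j$-th term therefore has norm $O(2^{j(n+1-\kappa)})$, and $f\in M^1_{1\otimes v_{n+1}}$. By (5.1), $f$ also belongs to every Besov space in Theorem 13. Letting $p\to0$ proves the statement under Condition (S).

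For the lower bound, choose $\rho$ with $[-\rho,\rho]^d\subset\Omega$. Let $Q=[0,\rho]^d$ and $Q'=[\rho/4,3\rho/4]^d$. Take $\chi\in C_c^\infty((-\rho/4,\rho/4)^d)$ equal to one near the origin, and write

$$\partial_1^n|x|^\kappa=F_1+F_2,\qquad F_1=\partial_1^n(\chi|x|^\kappa).$$

The function $F_2$ is smooth. By Jackson's theorem, its uniform distance on $[-\rho,\rho]^d$ from the polynomials of degree at most $\sqrt J$ is $O(J^{-A})$ for every $A$.

Given $u\in\Sigma_N(\mathbb G)\cap W^{n,r}(\Omega)$, enlarge the space $W$ of Lemma 4 by the images of these polynomials under $T_Q$. The resulting space $W'$ has dimension $O(NJ+J^{d/2})$. Define

$$c(a)=\big(\rho^{-d}\widehat F_1(l/\rho)\,e^{-2\pi il\cdot a/\rho}\big)_{l\in I}.$$

For $a\in Q'$ we have $c(a)=T_Q[F_1(\cdot-a)]$, and hence

$$\operatorname{dist}(c(a),W')\lesssim\|f-u\|_{W^{n,r}(\Omega)}+J^{-A}.\tag{5.3}$$

Since $\kappa$ is odd, the Fourier transform of $\chi|x|^\kappa$ is asymptotic to a non-zero multiple of $|\xi|^{-\kappa-d}$. For large $J$, all entries of $c(a)$ thus have modulus comparable to $\varepsilon_J=J^{n-\kappa-d}$. Using the orthogonality of the exponentials on $Q$, we get

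$$\int_{Q'}\|c(a)\|^2\,da\asymp\varepsilon_J^2J^d,\qquad\int_Q\|\Pi_{W'}c(a)\|^2\,da\lesssim\varepsilon_J^2\dim W'.$$

Take $J=\lceil CN^{1/(d-1)}\rceil$ with $C$ large. The second integral is then at most half of the first, so some $a\in Q'$ satisfies $\operatorname{dist}(c(a),W')\gtrsim J^{n-\kappa-d/2}$. Now (5.3), with $A>\kappa-n+d/2$, completes the proof. ∎

For $p=2<r$, the Besov space in Theorem 13 and in assertion 1 is the modulation space $M^2_{1\otimes v_s}$. On its unit ball, the ReLU network of Condition (S) has the rate $N^{-(1/2-1/r)}$ for every $\beta>2$. At $\beta=2$, no activation gives any uniform rate.

## Appendix A. Proof of Proposition 1

For $g\in C^k(\mathbf R)$, put

$$\|g\|_*=\max_{j\le k}\sup_ve^{-|v|}|g^{(j)}(v)|.$$

Then $\|g(w\cdot x)\phi_0(x-y)\|_{W^{n,r}(\mathbf R^d)}\le C_y\|g\|_*$. Write $\psi=\sigma\varphi(\cdot-t)$. For real $g\in C_c^\infty(\mathbf R)$ and $\varepsilon>0$, let $\mathcal O(g,\varepsilon)$ be the set of $\sigma\in C_b^k(\mathbf R)$ such that

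$$\Big\|g-\sum_{j=0}^{k+1}c_j\psi(\lambda\cdot+b_j)\Big\|_*<\varepsilon$$

for some real $c_j,b_j,\lambda$. This set is open. We show that it is dense.

Fix $b_0$ with $\varphi(b_0-t)\ne0$. A small $C^k$ perturbation of $\psi$, supported in a fixed small neighbourhood of $b_0$, comes from a small perturbation of $\sigma$. Gluing the Taylor polynomial of $\psi$ into a shrinking neighbourhood of $b_0$ is such a perturbation. We may therefore assume that $\psi$ is a polynomial of degree at most $k$ on an open interval containing $b_0$. Choose $\delta>0$ so that the points $b_j=b_0+j\delta$, $0\le j\le k+1$, lie in this interval. Put

$$\psi_\lambda=\psi+\lambda^{k+1}g\big((\cdot-b_0)/\lambda\big).$$

Then $\psi_\lambda\to\psi$ in $C^k_b$ as $\lambda\to0^+$. A difference of order $k+1$ annihilates the polynomial. Hence there is $c>0$ such that, for small $\lambda$,

$$\lambda^{-k-1}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\psi_\lambda(\lambda v+b_j)=g(v),\qquad|v|\le c/\lambda.$$

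The left side has $C_b^k$ norm $O(\lambda^{-k-1})$. Its distance from $g$ in $\|\cdot\|_*$ is therefore $O(\lambda^{-k-1}e^{-c/\lambda})$, which tends to zero. This proves density.

Let $\mathcal R$ be the intersection of the sets $\mathcal O(g,1/j)$, where $j\in\mathbf N$ and $g$ runs through a countable $C^k$-dense subset of the real test functions. This set is residual. A unit of $\mathbb G_0$ is a $W^{n,r}$ limit of units with profiles in $C_c^\infty$, as one sees by cutting off the profile. For $\sigma\in\mathcal R$, the real and imaginary parts of such a profile each require at most $k+2$ elements of $\mathbb D$. ∎
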